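# Counting the Local Minima of the Noise Variance Objective in Variational Bayesian PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian PCA (VB-PCA) selects its dimensionality by minimizing a function of the noise variance. This objective is known to be multimodal in general, and we ask how many local minima it has. We take full formal rank, Gaussian noise, and a deterministic signal with a limiting spectrum, and let the matrix grow at a fixed aspect ratio. Suppose that each stationary point of the limiting objective is nondegenerate and places the truncation threshold either where the spectral density is positive or in a spectral gap. We prove that the expected number of local minima converges to a sum of terms $1/|1-b|$, where $b$ is an explicit feedback coefficient. In particular, the objective can remain multimodal with non-vanishing probability although its limit is unimodal. This happens for every sufficiently strong power-law signal. At a critically tuned fold inside the spectrum, the expected number instead grows as $L^{1/2}(\log L)^{-1/4}$, where $L$ is the smaller side of the matrix, and we determine the constant.

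## 1 Introduction

VB-PCA [4] has an analytic global solution for each value of the noise variance [3]. Estimating that variance leaves a one-dimensional problem. Nakajima, Tomioka, Sugiyama and Babacan [1, 2] derived its objective and proved that the true dimensionality is recovered when the signals are few and strong. They noted that local search then suffices, although the objective can be multimodal.

Many data matrices have no gap between signal and noise. Different local minima select different dimensionalities, so their number is the number of answers that a local search can return. To our knowledge, it has not been determined in any case without a gap. Recent work on coordinate ascent for Bayesian PCA [5] and on the landscape of heteroscedastic PCA [6] does not address it.

In this paper, we compute the expected number of local minima in the large-scale limit under Gaussian noise. The answer comes from a feedback effect. Keeping one more component lowers the noise estimate, which lowers the threshold, which admits $b$ further components on average. Under the regularity conditions of Theorem 1,

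$$\mathbb E[\text{number of local minima}]\longrightarrow\sum\frac1{|1-b|}.$$

The sum runs over those stationary points of the limiting objective at which the curvature, with the rank held fixed, is positive. It includes local *maxima* of the limit, where $b>1$. Theorem 2 treats the critical case $b=1$ at a fold.

The closest earlier results concern independent samples: the number of roots of a likelihood equation [7], and crossings of empirical distribution functions [8]. Our count is a form of Rice's formula [9]. It requires a local limit theorem for a statistic of strongly dependent eigenvalues, which we obtain in two steps.

The first step is a local law and a central limit theorem for the eigenvalue count. Such results are known for Wigner matrices and β-ensembles [12–15]. We prove the versions needed here by Gaussian integration by parts, in the manner of [16, 17]. The second step shows that the eigenvalues near the threshold can be translated at vanishing cost. It uses the logarithmic profile of Mermin–Wagner arguments [18], which have also been applied to Coulomb gases [19].

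## 2 Formulation

In this section, we recall the objective and describe its limit.

### 2.1 Noise Variance Objective

Let $V\in\mathbb R^{L\times M}$ have singular values $\gamma_1\ge\dots\ge\gamma_L$, and let $\alpha=L/M\le1$. The formal rank of the model is $L$. Let $\kappa>1$ solve

$$\log(1+\sqrt\alpha\kappa)+\alpha\log(1+\kappa/\sqrt\alpha)=\sqrt\alpha\kappa,$$

and put $x_0=1+\alpha+\sqrt\alpha(\kappa+\kappa^{-1})$ and $J=\sqrt\alpha\kappa$. For $x\ge x_0$, let $k=k(x)\ge\kappa$ solve $x=1+\alpha+\sqrt\alpha(k+k^{-1})$.

**Proposition 1** ([1, Theorems 2 and 3], [2]) *Given $\sigma^2$, empirical VB truncates the components at $\gamma_h^2=x_0M\sigma^2$. Its noise variance estimator minimizes $\Omega=\sum_h\psi(\gamma_h^2/(M\sigma^2))$, where*

$$\psi(x)=x-\log x+\mathbf 1_{x>x_0}\left[\log(1+\sqrt\alpha k)+\alpha\log(1+k/\sqrt\alpha)-\sqrt\alpha k\right].$$

We assume $V=U^*+\sigma^*E$, where $U^*$ is deterministic and $E$ has independent $\mathcal N(0,1)$ entries. Write

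$$X=\frac{V}{\sigma^*\sqrt M}=Y+W,\qquad W=\frac E{\sqrt M}.$$

Almost surely, $XX^\top$ has distinct eigenvalues $y_1>\dots>y_L>0$. We use the threshold $t=x_0\sigma^2/\sigma^{*2}$ as the variable. The selected rank is then $n(t)=\#\{h:y_h>t\}$.

The function $\Omega$ is continuous, and differentiation gives

$$D(t):=-t\,\Omega'(t)=\sum_h\chi(y_h/t),\qquad \chi(u)=\begin{cases}x_0u-1,&u\le1,\\ \alpha+\sqrt\alpha/k(x_0u),&u>1.\end{cases}$$

The function $\chi_c=\chi+J\mathbf 1_{u>1}$ is continuous. Put $\vartheta(u)=u\chi_c'(u)$, which equals $x_0u$ for $u<1$ and $-x_0u/(k(x_0u)^2-1)$ for $u>1$. Both $\chi$ and $\vartheta$ have bounded variation. With $D_c(t)=\sum_h\chi_c(y_h/t)$, we have

$$D=D_c-Jn,\qquad D_c'=-LS,\qquad S(t)=\frac1{Lt}\sum_h\vartheta(y_h/t).\tag{1}$$

Thus $D$ jumps upward by $J$ at each eigenvalue. Its value just before the jump at $y_h$ is

$$d_h=\sum_l\chi_c(y_l/y_h)-Jh.$$

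For $L\ge2$, this is a nonconstant analytic function of the ordered eigenvalues, so $d_h\notin\{-J,0\}$ almost surely. Let $N$ denote the number of local minima of $\Omega$.

**Lemma 1** *The local minima are the points between eigenvalues, or above $y_1$, where $D$ passes from positive to negative. They select distinct ranks, and $1\le N\le L$.*

(Proof) At an eigenvalue $\Omega'$ jumps downward, which excludes a local minimum. The quantity $v=1/k(x)$ satisfies $v=x^{-1}(v+\sqrt\alpha)(1+\sqrt\alpha v)$. By Lagrange inversion, it is a power series in $1/x$ with nonnegative coefficients. Hence $D$ is strictly convex on each interval of constant rank, and crosses zero downward at most once there. Finally, $D>0$ below $y_L$, and $D\to-L$ as $t\to\infty$. ∎

### 2.2 Large-Scale Limit

Let $L,M\to\infty$ with $\alpha$ fixed. We assume that the eigenvalue distribution of $YY^\top$ converges weakly to a probability measure $\nu$. No bound on the rank or norm of $Y$ is required. Write $g_\nu(z)=\int(y-z)^{-1}d\nu(y)$.

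**Proposition 2** ([10, 11]) *The distribution of the $y_h$ converges weakly, almost surely, to a probability measure $\mu$. Its Stieltjes transform $m$ satisfies, for $\operatorname{Im}z>0$,*

$$m=a\,g_\nu(\omega),\qquad a=1+\alpha m,\qquad\omega=za^2-(1-\alpha)a.\tag{2}$$

*On $(0,\infty)$, $\mu$ has a continuous density $p$, which is analytic where it is positive.*

The measure $\mu$ has no atom at zero. To see this, factor $\det XX^\top$ into the squared distances from each row to the span of the preceding rows. Conditionally, each factor is a noncentral chi-squared variable divided by $M$, so $\mathbb E\log\det XX^\top\ge-CL$. This excludes an atom when $\|Y\|$ is bounded. The general case follows by truncating the singular values of $Y$, a perturbation of arbitrarily small relative rank.

Define

$$\bar D(t)=\int\chi(y/t)\,d\mu,\qquad s(t)=\frac1t\int\vartheta(y/t)\,d\mu,\qquad b(t)=\frac{Jp(t)}{s(t)}.$$

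Then $\bar D'=Jp-s$, $\bar D(0+)=\alpha$ and $\bar D(\infty)=-1$. The zeros of $\bar D$ are the stationary points of the limiting objective.

We call an event *negligible* if its probability is $O(L^{-q})$ for every $q$. By Gaussian concentration [20], it is negligible for the Kolmogorov distance between the spectrum and $\mu$ to exceed any fixed positive number. Bounded variation therefore gives, outside a negligible event,

$$\sup_t|D(t)/L-\bar D(t)|+\sup_t t\,|S(t)-s(t)|=o(1).\tag{3}$$

## 3 Fluctuations of the Spectrum near the Threshold

In this section, we fix $t_*$ with $p(t_*)>0$ and a sufficiently small closed interval $I$ centered at $t_*$. Put

$$\lambda=(\log L)^{1/4},\qquad\Lambda=\frac J\pi\sqrt{\log L}.$$

We write $O_*(r)$ for a random variable whose $L^q$ norm is at most $C_qr$ for every finite $q$, uniformly in the parameters. We also write $\langle B\rangle=L^{-1}\operatorname{tr}B$.

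For a matrix-valued function $\Xi$ of $E$, let $\delta(\Xi)=\operatorname{tr}(E^\top\Xi)-\operatorname{div}\Xi$. We use integration by parts and Meyer's dimension-free inequality [16, Section 1.5]: for $1<q<\infty$,

$$\mathbb E[F\delta(\Xi)]=\mathbb E\operatorname{tr}(\nabla F^\top\Xi),\qquad \|\delta(\Xi)\|_q\le C_q\big\|\,\|\Xi\|_{\rm Fro}+\|\nabla\Xi\|_{\rm HS}\big\|_q.\tag{4}$$

### 3.1 Local Law

We first check that (2) is stable on the rectangle $\{t+i\eta:t\in I,\ 0\le\eta\le1\}$. Since $p$ is analytic, $m$ extends analytically to a neighborhood of this rectangle.

For $\eta>0$, the identity $\alpha g_\nu(\omega)=1-1/a$ gives $\operatorname{Im}\omega>0$. Suppose that $\operatorname{Im}\omega=0$ at $\eta=0$. Then $2t\operatorname{Re}a=1-\alpha$, so $\omega=-t|a|^2<0$. This makes $g_\nu(\omega)$ real, contradicting $\operatorname{Im}a>0$.

Regard $a$ and $\omega$ as functions of $m$ and $z$, and let $\Phi(m)=m-ag_\nu(\omega)$. At the solution,

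$$\Phi'=1-\alpha g_\nu(\omega)-\alpha(za^2+\omega)g_\nu'(\omega).\tag{5}$$

Differentiating (2) in $z$ gives $\Phi'm'=a^3g_\nu'(\omega)$. If $\Phi'=0$, then $g_\nu'(\omega)=0$, and (5) gives the contradiction $\Phi'=1/a$.

By Rouché's theorem, (2) with $\nu$ replaced by the spectrum of $YY^\top$ has an analytic solution $m_L$ that converges uniformly to $m$ near the rectangle. In the rest of this section, $\Phi$ refers to this finite equation, and $a,\omega,\Phi'$ are evaluated at $m_L$. Both $\operatorname{Im}\omega$ and $|\Phi'|$ are bounded below. Set

$$G=(XX^\top-z)^{-1},\qquad g=\langle G\rangle,\qquad Q=(YY^\top-\omega)^{-1}.$$

Then $\|Q\|+\|QY\|\le C$.

**Lemma 2** *Let $z=t+i\eta$ with $t\in I$, and let $B$ be deterministic with bounded norm.*

*(a) For $1/L\le\eta\le1$, $g=m_L+O_*(1/(L\eta))$.*

*(b) For $\lambda/L\le\eta\le1$, up to errors $O_*(1/(L\eta))$,*
$$\langle BG\rangle=a\langle BQ\rangle,\qquad\langle BYX^\top G\rangle=\langle B\rangle+\omega\langle BQ\rangle.$$

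*(c) For $2\lambda/L\le\eta\le1/2$,*
$$L(g-m_L)=\delta(\Xi_z)+O_*\Big(1+\frac1{L\eta^2}\Big),\qquad\Xi_z=-\frac{aQGX+GQY}{\Phi'\sqrt M}.$$

(Proof) *Step 1: an approximate equation.* Define

$$e_1(A)=\langle AWX^\top G\rangle-(1-\alpha-\alpha zg)\langle AG\rangle,$$
$$e_2(A)=\langle AYW^\top G\rangle+\alpha g\langle AYX^\top G\rangle.$$

Let $\hat a,\hat\omega$ be $a,\omega$ evaluated at $g$. From $XX^\top G=\mathrm{Id}+zG$ and $X=Y+W$, we get

$$\langle AYX^\top G\rangle=\langle A\rangle+(z\hat a-1+\alpha)\langle AG\rangle-e_1(A),\tag{6}$$
$$\langle A(YY^\top-\hat\omega)G\rangle=\hat a\langle A\rangle-\hat ae_1(A)-e_2(A).\tag{7}$$

For deterministic $A$, computing the divergences gives

$$\begin{aligned}Le_1(A)&=\delta(A^\top GX/\sqrt M)-\alpha\langle AXX^\top G^2\rangle,\\ Le_2(A)&=\delta(GAY/\sqrt M)-\alpha\langle AYX^\top G^2\rangle.\end{aligned}\tag{8}$$

*Step 2: the errors.* Assume $\|A\|+\|AY\|\le1$. The squared Frobenius norms of $G$, $GX$ and $\mathrm{Id}-X^\top GX$ are at most $CL(1+\operatorname{Im}g)/\eta$. Moreover,

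$$dG=-G(dX\,X^\top+X\,dX^\top)G,\qquad d(GX)=G\,dX(\mathrm{Id}-X^\top GX)-GX\,dX^\top GX.$$

Hence both fields in (8) satisfy

$$\|\Xi\|_{\rm Fro}^2+\|\nabla\Xi\|_{\rm HS}\le C(1+\operatorname{Im}g)/\eta,$$

and the last terms in (8) obey the same bound.

Let $\mathcal G=\{|g-m_L|<c\}$ for a small constant $c$. Multiply the fields by a smooth function of $g$ that equals one on $\mathcal G$ and vanishes when $|g-m_L|>2c$. This leaves $\delta$ unchanged on $\mathcal G$. On the support of the cutoff, $\|\nabla g\|_{\rm Fro}\le C/(L\eta^{3/2})$. The modified fields and their derivatives are therefore bounded by $C/\eta$, and (4) yields

$$\mathbf 1_{\mathcal G}\,e_i(A)=O_*(1/(L\eta)).$$

Choose $c$ so that $|\hat\omega-\omega|\,\|Q\|\le1/2$ on $\mathcal G$. In (7), substitute

$$A=B(YY^\top-\hat\omega)^{-1}=\sum_{j\ge0}(\hat\omega-\omega)^jBQ^{j+1}.$$

The $e_i$ are linear in $A$, so we can bound the series term by term. On $\mathcal G$, this gives

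$$\langle BG\rangle=\hat a\langle B(YY^\top-\hat\omega)^{-1}\rangle+O_*(1/(L\eta)).\tag{9}$$

Taking $B=\mathrm{Id}$ bounds $\Phi(g)$. Since $|\Phi'|$ is bounded below, $\mathbf 1_{\mathcal G}(g-m_L)=O_*(1/(L\eta))$.

*Step 3: removing the cutoff.* Descend from height $1$ to $\eta$ through geometrically decreasing heights $\eta_j$. Since $|g'|\le\operatorname{Im}g/\operatorname{Im}z$, the ratio can be fixed so that $|g-m_L|\le c/2$ at one height implies $\mathcal G$ at the next.

Consider the event that $|g-m_L|>c/2$ first occurs at $\eta_j$. Its probability is $O((L\eta_j)^{-q})$ for every $q$, by Step 2, or by concentration at height one. On this event,

$$|g(t+i\eta)|\le C\eta_j/\eta\le CL\eta_j,$$

by the derivative bound and the monotonicity of $\eta\operatorname{Im}g$. Summing over $j$ proves (a), and shows that $\mathbb P(\mathcal G^c)=O((L\eta)^{-q})$ for every $q$. In particular $g=O_*(1)$, so the bounds on the $e_i$ hold without the cutoff.

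*Step 4: the remaining claims.* Integrating $|\partial_z\langle BG\rangle|\le C\operatorname{Im}g/\eta$ gives $\langle BG\rangle=O_*(\log L)$. When $L\eta\ge\lambda$, the probability of $\mathcal G^c$ absorbs this logarithm. Now (9), (a) and (6) give (b).

Keeping the first term of the series in Step 2 and expanding $\Phi$ gives

$$\Phi'\,(g-m_L)=-ae_1(Q)-e_2(Q)+O_*((L\eta)^{-2}).$$

With $Q$ held fixed, the last traces in (8) are the derivatives at $w=z$ of $w\langle QG(w)\rangle$ and $\langle QYX^\top G(w)\rangle$. Apply (b), on a slightly larger interval, in Cauchy's formula on a circle of radius $c\eta$. These derivatives are $O_*(1+1/(L\eta^2))$, which proves (c). ∎

### 3.2 Eigenvalue Counts

Put $p_L=\operatorname{Im}m_L/\pi$ on $I$, so that $p_L\to p$ uniformly.

**Lemma 3** *The following hold uniformly on $I$.*

*(a) If $r=L(t'-t)\ge1$, then $n(t)-n(t')=L\int_t^{t'}p_L+O_*(\sqrt r)$.*

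*(b) $(D(t)-\mathbb ED(t))/\Lambda$ converges to $\mathcal N(0,1)$ with all moments.*

*(c) $\mathbb ED=\tilde D+O(\lambda)$, where $\tilde D/L$ and its first two derivatives converge uniformly to those of $\bar D$.*

(Proof) The inequality $|\arctan(\eta/x)-\eta x/(x^2+\eta^2)|\le C\eta^2/(x^2+\eta^2)$ gives

$$\pi n(t)=\sum_h\Big(\frac\pi2+\arctan\frac{y_h-t}\eta\Big)+O(L\eta\,|g(t+i\eta)|).\tag{10}$$

The derivative of the sum in $t$ is $-L\operatorname{Im}g$. Taking $\eta=\sqrt r/L$ and using Lemma 2(a) proves (a).

For (b), let $\eta_1=\lambda/L$, and define

$$Z=L\int_{\eta_1}^1\operatorname{Re}(g-m_L)(t+i\eta)\,d\eta,$$
$$\pi\tilde n(t)=L\int_0^1\operatorname{Re}m_L(t+i\eta)\,d\eta+\mathbb E\sum_h\Big(\frac\pi2+\arctan(y_h-t)\Big).$$

The last sum and $D_c(t)$ are $C$-Lipschitz functions of $E$, by the Hoffman–Wielandt inequality. Their fluctuations are therefore $O_*(1)$. Equation (10) gives

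$$n=\tilde n+Z/\pi+O_*(\lambda).\tag{11}$$

By Lemma 2(c), $Z=\delta(\Xi)+O_*(1)$, where $\Xi=\operatorname{Re}\int_{2\eta_1}^{1/2}\Xi_{t+i\eta}\,d\eta$.

We compute $\Gamma=\operatorname{tr}(\nabla Z^\top\Xi)$. First,

$$\nabla Z=\frac2{\sqrt M}\operatorname{Im}\big[G(t+i\eta_1)-G(t+i)\big]X.$$

Second, the resolvent identity gives

$$\frac{\operatorname{tr}(X^\top G(w)\Xi_z)}{\sqrt M}=-\frac{K_z(z)-K_z(w)}{z-w},$$
$$K_z(w)=\frac\alpha{\Phi'}\big[aw\langle QG(w)\rangle+\langle QYX^\top G(w)\rangle\big].$$

By Lemma 2(b), $K_z(w)$ is within $O_*(1/\lambda)$ of

$$\bar K_z(w)=\frac\alpha{\Phi'}\big[\langle Q\rangle+(awa_w+\omega_w)\langle QQ_w\rangle\big].$$

Here a subscript $w$ denotes evaluation at $w$, extended to the lower half-plane by conjugation. The function $\bar K$ is uniformly Lipschitz on each side of the real axis.

At $z=w=t+i0$, equation (5) gives $\bar K=1/\Phi'-1$. At $z=t+i0$ and $w=t-i0$, we have

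$$\alpha\langle Q\rangle=1-\frac1a,\qquad\alpha\langle Q\bar Q\rangle=\frac1{|a|^2\,(t(a+\bar a)-1+\alpha)},$$

so $\bar K=1/\Phi'$. Only $w=t-i\eta_1$ therefore contributes a singular term, and

$$\Gamma=\int_{2\eta_1}^{1/2}\Big[\frac1{\eta+\eta_1}+O_*\Big(1+\frac1{\lambda\eta}\Big)\Big]d\eta=\log L+O_*((\log L)^{3/4}).$$

Integration by parts gives $\mathbb EZ=O(1)$ and

$$\mathbb EZ^{j+1}=j\,\mathbb E[Z^{j-1}\Gamma]+\mathbb E[Z^jO_*(1)].$$

For odd $j$, Hölder's inequality yields $\|Z\|_{j+1}=O(\sqrt{\log L})$. The recursion then shows that the moments of $Z/\sqrt{\log L}$ converge to the standard Gaussian moments. With (1) and (11), this proves (b).

For (c), we have $\mathbb En=\tilde n+O(\lambda)$. The function $\tilde n/L$ converges with all derivatives, because the $m_L$ converge uniformly as analytic functions. Write $\vartheta=\vartheta_c+c_0\mathbf 1_{u>1}$, where $\vartheta_c$ is continuous and $u\vartheta_c'(u)$ has bounded variation. Then

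$$(\mathbb ED_c)'(t)=-\frac1t\Big[\mathbb E\sum_h\vartheta_c(y_h/t)+c_0\,\mathbb En(t)\Big].$$

Replace $\mathbb En$ by $\tilde n$, integrate starting from the value $\mathbb ED_c(t_*)$, and subtract $J\tilde n$. The resulting function $\tilde D$ has the stated properties. ∎

### 3.3 Translating the Eigenvalues

Lemma 3 describes $D$ on the scale $\Lambda$, whereas local minima depend on the scale of a single jump. The next lemma connects these scales.

Given deterministic points $t_L\to t_*$, define

$$\rho(y)=\min\Big\{1,\ \frac6{\log L}\log_+\frac{L^{-1/6}}{|y-t_L|}\Big\},\qquad\partial=\frac1L\sum_h\rho(y_h)\frac{\partial}{\partial y_h}.$$

The derivative $\partial$ translates all eigenvalues within $L^{-1/3}$ of $t_L$ at the same speed.

**Lemma 4** *If $F$ is a function of the eigenvalues and is Lipschitz in $E$, then $|\mathbb E\,\partial F|\le C\|F\|_2/\Lambda$.*

(Proof) Let $v(x)=\rho(x^2)/(2x)$. Let $\Xi$ be $\sqrt M/L$ times the matrix obtained by applying $v$ to the singular values $x_h=\sqrt{y_h}$ of $X$. Then $\partial F=\operatorname{tr}(\nabla F^\top\Xi)$. By (4), it suffices to show that

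$$\mathbb E\|\Xi\|_{\rm Fro}^2+\mathbb E\|\nabla\Xi\|_{\rm HS}^2\le C/\log L.$$

The eigenvalues of $L\nabla\Xi$ are

$$v'(x_h),\qquad\frac{v(x_h)\pm v(x_l)}{x_h\pm x_l}\quad(h<l),\qquad\frac{v(x_h)}{x_h},$$

the last with multiplicity $M-L$ (see, e.g., [21]). By Lemma 3(a), the support of $\rho$ contains $O_*(L^{5/6})$ eigenvalues. The required expectation is thus at most

$$CL^{-1/6}+\frac C{L^2}\,\mathbb E\sum_{h,l}\Big(\frac{\rho(y_h)-\rho(y_l)}{y_h-y_l}\Big)^2,$$

where diagonal terms mean derivatives.

Put $r_h=\max(|y_h-t_L|,L^{-1/3})$. For $r_h\le r_l$, the quotient vanishes unless $r_h\le L^{-1/6}$, and its modulus is at most

$$\frac{C(1+\log(r_l/r_h))}{r_l\log L}.$$

The number of $h$ with $r_h\le r$ is $O_*(Lr)$. Splitting into dyadic shells bounds the second term by

$$\frac C{\log^2L}\sum_{0\le i\le C\log L}\ \sum_{j\ge i}2^{i-j}(1+j-i)^2\le\frac C{\log L}.\qquad∎$$

## 4 Analysis of the Local Minima

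In this section, we count the upward jumps of $D$ across zero, and deduce the number of local minima.

### 4.1 Upward Jumps across Zero

Keep the setting of Section 3, and assume $s(t_*)>0$. For $B\subset\mathbb R$, let

$$T(B)=\#\{h:y_h\in I,\ d_h\in B\},\qquad N^\uparrow=T((-J,0)).$$

Let $N_I$ be the number of local minima in $I=[t_-,t_+]$. Outside a negligible event, (3) shows that $D$ is strictly decreasing between its jumps in $I$. Its sign changes alternate in direction. If $\bar D(t_\pm)\ne0$, it follows that

$$N_I=N^\uparrow+\tfrac12\big(\operatorname{sign}\bar D(t_-)-\operatorname{sign}\bar D(t_+)\big).\tag{12}$$

Let $\varphi$ denote the standard Gaussian density.

**Lemma 5** *Let $t_L\to t_*$ and $\Lambda\le A_L\le\sqrt{L\Lambda}$. Suppose that $f_L(x)=\mathbb ED(t_L+A_Lx/L)/\Lambda$ converges locally uniformly to a continuous function $f$. Suppose also that $|f_L(x)|\ge c|x|-C$ whenever $t_L+A_Lx/L\in I$. Then*

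$$\frac\Lambda{A_L}\,\mathbb EN^\uparrow\longrightarrow Jp(t_*)\int\varphi(f(x))\,dx.$$

(Proof) Divide $I$ into cells of length $\lambda/L$. By Lemma 3(a), each contains $O_*(\lambda)$ eigenvalues. By (1), the oscillation of $D$ on a cell is also $O_*(\lambda)$, and $\lambda=o(\Lambda)$. Lemma 3(b) gives, for a cell at rescaled position $x$,

$$\mathbb P\big(|D|\le2\Lambda\text{ somewhere in the cell}\big)\le C_q(1+|x|)^{-q}.\tag{13}$$

At fixed $x$, the number of eigenvalues in the cell, divided by $\lambda$, tends to $p(t_*)$ in every $L^q$. Their values $d_h/\Lambda$ are asymptotically equal, with limiting law $\mathcal N(f(x),1)$.

Fix $0<\epsilon\le1$, and put $P_\epsilon(x)=\int_0^\epsilon\varphi(u-f(x))\,du$. Sum over the cells, using (13) for dominated convergence. This gives

$$\frac{\mathbb ET((0,\epsilon\Lambda))}{A_L}\to p(t_*)\int P_\epsilon,\qquad\limsup\frac{\|T((-J,\epsilon\Lambda))\|_2}{A_L}\le p(t_*)\int\sqrt{P_\epsilon}\le C\sqrt\epsilon.\tag{14}$$

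By (13), outside a negligible event, every $y_h\in I$ with $|d_h|\le2\Lambda$ lies within $L^{-1/3}$ of $t_L$. For these $h$ we have $\rho(y_h)=1$, and

$$\partial d_h=\frac1L\sum_{l\ne h}\chi_c'(y_l/y_h)\Big(\frac{\rho(y_l)}{y_h}-\frac{y_l}{y_h^2}\Big)=-S(t_L)+O(L^{-1/6}).\tag{15}$$

Here we used that $\vartheta$ is Lipschitz apart from one jump. We also used that, outside a negligible event, the support of $\rho$ contains at most $CL^{5/6}$ eigenvalues.

Let $\tau$ be the tent function supported on $[-J,\epsilon\Lambda]$ with $\tau(0)=J$. Let $0\le\zeta\le1$ be smooth, supported in $I$, and equal to one near $t_*$. Apply Lemma 4 to

$$F=\sum_h\zeta(y_h)\tau(d_h).$$

Since $\partial F$ is polynomially bounded in $L$, negligible events contribute $o(1)$. The slopes of $\tau$ are $1$ and $-J/(\epsilon\Lambda)$. Equations (3), (14) and (15) therefore give

$$(1+o(1))\,\mathbb EN^\uparrow=(1+o(1))\frac J{\epsilon\Lambda}\,\mathbb ET((0,\epsilon\Lambda))+O\Big(\frac{\sqrt\epsilon A_L}\Lambda\Big).$$

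Multiply by $\Lambda/A_L$, let $L\to\infty$, and then let $\epsilon\to0$. ∎

### 4.2 Expected Number of Local Minima

We call a zero $t_*$ of $\bar D$ *regular* if $s(t_*)\ne0$, $b(t_*)\ne1$, and one of the following holds:

- *Bulk case:* $p(t_*)>0$.
- *Gap case:* some fixed neighborhood of $t_*$ contains no $y_h$, with probability tending to one.

**Theorem 1** *In the Gaussian large-scale limit of Section 2, assume that every zero of $\bar D$ is regular. Then $\sup_L\mathbb EN^2<\infty$, and*

$$\lim_{L\to\infty}\mathbb EN=\sum_{t:\ \bar D(t)=0,\ s(t)>0}\frac1{|1-b(t)|}.$$

(Proof) The zeros are simple and lie in a compact subset of $(0,\infty)$, so there are finitely many. By (3) and $N\le L$, it suffices to consider a small interval $I$ around each zero $t_*$.

If $s(t_*)<0$, then $D$ increases on $I$ outside a negligible event, and there is no local minimum.

Suppose that $s(t_*)>0$ in the gap case. The distance from $\sqrt{t_*}$ to the singular values of $X$ is $M^{-1/2}$-Lipschitz in $E$. The presence of an eigenvalue in a small enough $I$ is therefore negligible. There is then exactly one local minimum, in agreement with $b=0$.

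In the bulk case with $s(t_*)>0$, let $t_L$ be the zero of $\tilde D$. By Lemma 3(c), Lemma 5 applies with $A_L=\Lambda$ and $f(x)=\bar D'(t_*)x$. Hence

$$\mathbb EN^\uparrow\to\frac{Jp}{|Jp-s|}=\frac b{|1-b|}.$$

Equation (12) adds one when $b<1$ and subtracts one when $b>1$. Both cases give $1/|1-b|$.

It remains to bound the second moment in this case. Let $P$ count the pairs $(h,l)$ with

$$y_h,y_l\in I,\qquad|d_h|\le\Lambda,\qquad|d_h-d_l|\le2J.$$

Divide $I$ into cells of length $1/L$, indexed from $t_L$. Each contains $O_*(1)$ eigenvalues. As in (13), cell $i$ contains a value $|d_h|\le\Lambda$ with probability $O((1+|i|/\Lambda)^{-q})$.

For points in cells $i$ and $j$, equation (1) and Lemma 3(a) give

$$D(t')-D(t)=L\int_t^{t'}(Jp_L-S)+O_*\big(\sqrt{1+|i-j|}\big).$$

Outside a negligible event, the integrand has constant sign and is bounded away from zero. The two cells thus contain values within $2J$ of each other with probability $O((1+|i-j|)^{-q})$. Hölder's and Minkowski's inequalities yield

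$$\|P\|_2\le C\sum_{i,j}(1+|i|/\Lambda)^{-2}(1+|i-j|)^{-2}\le C\Lambda.$$

Take $\tau$ and $\zeta$ as in Lemma 5, with $\epsilon=1$. Let $0\le\tau_1\le1$ be Lipschitz, equal to one on $[-J,J]$, and supported in $[-2J,2J]$. Apply Lemma 4 to

$$F=\sum_{h,l}\zeta(y_h)\zeta(y_l)\,\tau(d_h)\,\tau_1(d_h-d_l)\le JP.$$

By (15), differentiating $\tau_1$ contributes $O(L^{-1/6}P)$. The falling side of $\tau$ contributes $O(P/\Lambda)$. The rising side contributes terms of one sign, with total modulus at least $c(N^\uparrow)^2$. Therefore

$$\mathbb E(N^\uparrow)^2\le C\|P\|_2/\Lambda+o(1)\le C.\qquad∎$$

**Corollary 1** *Suppose that $\bar D$ has exactly one zero, and that it is regular. In the gap case, $\mathbb P(N=1)\to1$. In the bulk case,*

$$\mathbb EN\to\frac1{1-b}>1\qquad\text{and}\qquad\liminf\mathbb P(N\ge2)>0.$$

(Proof) At the zero, $\bar D'<0$, so $s>0$ and $0\le b<1$. In the gap case, $N\ge1$ and $\mathbb EN\to1$. In the bulk case, use $\mathbb P(N\ge2)\ge(\mathbb EN-1)^2/\mathbb EN^2$. ∎

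### 4.3 Behavior at a Fold

As the signal varies, a minimum and a maximum of the limiting objective can merge. In the bulk this happens at $b=1$, where the formula of Theorem 1 diverges.

**Theorem 2** *In the setting of Section 2, suppose that*

$$p(t_*)>0,\qquad\bar D(t_*)=\bar D'(t_*)=0,\qquad\bar D''(t_*)\ne0.$$

*On a sufficiently small interval $I$ around $t_*$, let $e_L$ be the minimum of $\mathbb ED$ if $\bar D''(t_*)>0$, and its maximum otherwise. If $e_L/\Lambda\to\theta\in\mathbb R$, then*

$$\mathbb EN_I\sim\frac{L^{1/2}}{(\log L)^{1/4}}\ p(t_*)\sqrt{\pi J}\int\varphi\Big(\theta+\tfrac12\bar D''(t_*)x^2\Big)dx.$$

(Proof) We have $s(t_*)=Jp(t_*)>0$. Let $t_L$ be the critical point of $\tilde D$ in $I$. Lemma 3(c) gives $t_L\to t_*$ and $\tilde D(t_L)/\Lambda\to\theta$. By Taylor's formula, Lemma 5 applies with

$$A_L=\sqrt{L\Lambda},\qquad f(x)=\theta+\tfrac12\bar D''(t_*)x^2.$$

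The boundary term in (12) vanishes. Finally, $JA_L/\Lambda=\sqrt{\pi J}\,L^{1/2}(\log L)^{-1/4}$. ∎

## 5 Discussion

Here, we evaluate the count for power-law signals, show that folds occur, and discuss local search.

### 5.1 Power-Law Signals

Let $\nu$ be a fixed law $\nu_0$ dilated by a factor $R$, and measure $y$ and $t$ in units of $R$. As $R\to\infty$, Weyl's inequality gives $\mu\to\nu_0$ weakly. Equation (2) becomes

$$m=a\,g_{\nu_0}\big(za^2-(1-\alpha)a/R\big),\qquad a=1+\alpha m/R.$$

Where $\nu_0$ has a positive analytic density, $g_{\nu_0}$ continues across the real axis. The implicit function theorem at $1/R=0$ gives an analytic solution near the rectangle of Section 3.1. It agrees with $m$ near height one by local uniqueness, and hence throughout. Thus $p$ and $\bar D$ converge locally, with their derivatives, to those of $\nu_0$.

**Corollary 2** *Let the squared signal singular values be $RM\sigma^{*2}(h/L)^{-\beta}$, $h=1,\dots,L$, with $\beta>0$. For every sufficiently large $R$, the limiting objective is unimodal, but $\liminf_L\mathbb P(N\ge2)>0$. Moreover,*

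$$\lim_{R\to\infty}\lim_{L\to\infty}\mathbb EN=1+\frac{\sqrt\alpha\,\kappa\,\xi}{1-x_0\xi^\beta},$$

*where $\xi\in(0,1)$ is the unique solution of $\int_0^1\chi((\xi/x)^\beta)\,dx=0$.*

(Proof) For $R=\infty$ and $t=\xi^{-\beta}$, we have

$$\bar D=\xi\int_0^{1/\xi}\chi(v^{-\beta})\,dv.$$

The integrand is positive for $v<x_0^{1/\beta}$, is negative afterward, and tends to $-1$. There is therefore exactly one zero, and it satisfies $x_0\xi^\beta<1$. At this zero,

$$\frac{d\bar D}{d\xi}=\frac{1-x_0\xi^\beta}\xi,\qquad p=-\frac{d\xi}{dt}>0.$$

Since $\nu_0$ has no atoms, $\bar D$ converges uniformly as $R\to\infty$. Its derivative converges near the zero, as shown above. For large $R$, the zero is thus unique, regular and in the bulk. Apply Corollary 1 with $1/(1-b)=1+Jp/|\bar D'|$. ∎

As $\beta\to\infty$, the equation for $\xi$ becomes $\alpha\xi=1-\xi$. The limit in Corollary 2 then tends to $1+\sqrt\alpha\kappa/(1+\alpha)$, which is about $2.26$ for square matrices.

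### 5.2 Occurrence of Folds

Let $\nu_0$ have density $p_0+p_1(y-1)$ on $|y-1|<\epsilon$, and put its remaining mass at a point $u<1$. For fixed $p_1$, as $\epsilon\to0$,

$$\bar D(1)\to x_0u-1,\qquad\bar D'(1)\to Jp_0-x_0u,\qquad\bar D''(1)=Jp_1+O(1),$$

where $\bar D$ is computed from $\nu_0$. Choose $p_1$ large and then $\epsilon$ small. Suitable values $u\approx1/x_0$ and $p_0\approx1/J$ give a fold at $t=1$.

The minimum of $\bar D$ near $t=1$ changes sign as $u$ varies. By Section 5.1, the sign change and the positive second derivative persist for large finite $R$. By continuity in $u$, for each large $L$ we can choose $u_L$ with $e_L=\theta\Lambda$. Theorem 2 applies along any subsequence on which $u_L$ converges.

### 5.3 Local and Global Search

In the bulk case of Corollary 1, the rank returned by a local search depends on its starting point with non-vanishing probability, however large the matrix is. The limiting objective does not reveal this, because it averages out the jumps of $D$. A global search is nevertheless simple. By the proof of Lemma 1, it only requires finding the downward zero of a convex function on each of $L$ intervals and comparing the values of $\Omega$.

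Our proofs use Gaussian noise. They do not cover thresholds at spectral edges, zeros with $s=0$, or zeros of order higher than two. They also leave open the limiting distribution of $N$.

## 6 Conclusion

We counted the local minima of the VB-PCA noise variance objective under Gaussian noise. When all stationary points of the limit are regular, the expected count converges to an explicit sum determined by the feedback between the selected rank and the noise estimate. A unimodal limit then yields a unique local minimum with probability tending to one exactly when its threshold lies in a gap. At a critically tuned fold in the bulk, the expected count has order $L^{1/2}(\log L)^{-1/4}$.
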